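# Tensor rank and the complexity of computing metastable sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-based Koopman methods rest on the hope that metastable sets can be computed efficiently in high dimension whenever the slow eigenfunctions have low tensor train (TT) rank. We examine this hope for reversible systems with two metastable sets of nearly equal weight and $p$ binary features. Suppose the slow eigenfunction is within $1/p$ of a rank-one function. Then the sets can be found to any fixed accuracy in polynomial time, from snapshot pairs at a suitable lag, once the timescale separation reaches $p/\log p$. Under the low-noise learning parity with noise assumption, this is impossible at separation of order $p^{1-\delta}$. At rank two, under the quadratic residuosity assumption, it is impossible even at separation $e^p$. Both hardness results hold for overdamped Langevin dynamics with a known potential, even if the algorithm receives equilibrium samples and trajectories of polynomial length. No efficient method finds a bounded observable with non-negligible overlap with the slow eigenfunction, or even detects that the system is metastable. Polynomially many snapshot pairs nevertheless determine the sets.

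## 1 Introduction

The metastable sets of a reversible Markov process are encoded in the leading eigenfunctions of its Koopman operator. In high dimension, these functions can only be stored in a compressed format, and the tensor train format [1] is a prominent choice. It has been applied to eigenvalue problems [2, 3], committor functions [4] and generators [5]. Nüske, Gelß, Klus and Clementi [6] introduced the algorithm AMUSEt, which compresses a tensor product basis evaluated on data, and proved its convergence at fixed ranks in the infinite-data limit. Their theorem does not say when the limiting trial space contains the slow eigenfunctions. They also report that their molecular examples still require prior knowledge, and that additional features call for larger ranks.

The question behind this line of work is whether low rank is enough. If a system has two metastable sets, a large spectral gap and a slow eigenfunction of small TT rank, can some algorithm find the sets in polynomial time? We show that, under standard cryptographic assumptions, the answer is negative already at rank two. At rank one it depends on the timescale separation, and we locate the exponent of the threshold.

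Several earlier results are related. Colbrook, Mezić and Stepanenko [7] study which spectral properties of Koopman operators are computable in the limit, whereas our concern is the cost as the dimension grows. Bhatnagar, Bogdanov and Mossel [8] prove that diagnosing convergence is hard for Markov chains described by circuits, with no promise on the eigenfunctions. Schuch, Cirac and Verstraete [9] prove that matrix product ground states of polynomial rank can be hard to find. In our setting the ground state is known and can be sampled, and the ranks are one and two. Learning automata [10] and hidden Markov models [11] from independent examples is known to be hard, but those results do not supply a dynamical system that the learner may inspect and simulate. This difference matters, since trajectory data remove the noisy parity barrier for learning Markov random fields [12].

The contributions of this study are as follows. Throughout, the rank of an eigenfunction refers to approximation within $1/p$ by a function of $p$ binary features.

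- First, we show that polynomially many snapshot pairs determine the two sets if the separation exceeds a constant. At rank one and separation at least $p/\log p$, the sets can be computed to any fixed accuracy in polynomial time (Theorem 1). The algorithm is an application of Prange's decoding method [13].
- Second, under low-noise learning parity with noise (LPN), we construct Langevin systems of rank one and separation of order $p^{1-\delta}$ whose metastable sets cannot be found efficiently (Theorem 2). With local interactions on a planar grid, we obtain separation of order $p^{(1-\delta)/2}$. On the first family, AMUSEt with the indicator basis needs exponential rank, without any assumption.
- Finally, our main result gives Langevin systems of rank two and separation $e^p$ whose metastable sets cannot be found efficiently under the quadratic residuosity assumption (Theorem 3). Their potentials are sums of terms involving at most six angles.

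The hardness results apply to all polynomial-time methods, including those based on kernels or neural networks. The constructions use known ideas: the link between codes and spectra of Cayley graphs [14], rerandomization of quadratic residues [15], reversible computation [16], redundant encodings of the input [10, 17], and Barrington's commutator argument [18]. The new work is to realize these ideas in a gradient diffusion whose potential can be disclosed, whose equilibrium can be sampled, and which has exactly one slow process, with an eigenfunction of rank one or two.

Section 2 introduces the setting, and Section 3 contains the positive results. Hardness at ranks one and two is proved in Sections 4 and 5. Concluding remarks follow in Section 6.

## 2 Basic Concepts

### 2.1 Evolution Operators and Two-State Systems

Let $X_t$ be a stationary reversible Markov process with invariant measure $\mu$ and Koopman operators $\mathcal K_\tau=e^{\tau\mathcal L}$ on $L^2(\mu)$. We assume that $-\mathcal L$ has discrete spectrum $0=\lambda_1<\lambda_2\le\lambda_3\le\dots$, with orthonormal eigenfunctions $\varphi_i$. The implied timescales are $t_i=1/\lambda_i$.

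Let $z$ be a feature map from the state space to $\{0,1\}^p$. The functions of $z$ form a tensor product space $\mathbb V$, and we identify $F\colon\{0,1\}^p\to\mathbb R$ with $F\circ z$. Such a function has *TT rank at most $r$* if $F(z)=F_1(z_1)\cdots F_p(z_p)$ for real matrices with at most $r$ rows and columns. The parities $\chi_s(z)=(-1)^{s\cdot z}$ have rank one.

**Definition 1.** The process is a *two-state system of rank $r$ and separation $S$* if $t_2/t_3\ge S$ and there are $\chi\colon\{0,1\}^p\to\{\pm1\}$ and $F$ of TT rank at most $r$ such that
$$\|\varphi_2-\chi\|\le 1/p,\qquad \|\varphi_2-F\|\le 1/p .$$
Its metastable sets are $\{\chi=1\}$ and $\{\chi=-1\}$.

All hard instances below are overdamped Langevin dynamics
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t$$
on the torus $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$, with smooth $V$ and $\mu\propto e^{-V}$. The feature $z_k(x)$ is $1$ if $\cos x_k<0$ and $0$ otherwise. The Dirichlet form is $\mathcal E(f)=\int|\nabla f|^2d\mu$. By the min-max principle, $\lambda_{j+1}\ge c$ whenever $\mathcal E(f)\ge c\|f\|^2$ on a subspace of codimension $j$. All estimates are for sufficiently large $p$.

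### 2.2 Hidden Metastability

An algorithm is *efficient* if it is randomized and runs in polynomial time. A quantity is *negligible* if it is $p^{-\omega(1)}$. An *observable* is a function $f\colon\mathbb T^p\to[-1,1]$, given by a circuit acting on the leading digits of the angles.

A family of potentials is *explicit* if $\|V\|_{C^2}$ is polynomially bounded and, from a description of polynomial size, one can efficiently evaluate $V$ and $\nabla V$ and sample $\mu$ up to negligible error. An *ensemble* is a sequence of distributions on such a family, with $p$ polynomially related to the index.

**Definition 2.** *Metastability can be hidden at rank $r$ and separation $S(p)$* if there are ensembles $\mathcal V_0,\mathcal V_1$ on a common explicit family, and a known polynomially bounded $T(p)$, with the following properties.

1. Except with negligible probability, $V\sim\mathcal V_0$ has $t_2\le T$.
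2. Except with negligible probability, $V\sim\mathcal V_1$ is a two-state system of rank $r$ with $t_3\le T$ and $t_2\ge ST$.
3. No efficient algorithm that is given $V$ distinguishes $\mathcal V_0$ from $\mathcal V_1$ with non-negligible advantage.

**Lemma 1.** *Let Definition 2 hold with $S\ge2\log^2p$. Consider efficient algorithms that receive $V$, equilibrium samples, and snapshots of trajectories of polynomial duration from initial points of their choice.*

*(i) Such algorithms cannot distinguish $\mathcal V_0$ from $\mathcal V_1$. In particular, they cannot estimate $t_2$ within a factor smaller than $\sqrt S$, with probability $2/3$, on both ensembles.*

*(ii) For each fixed $k$ and $V\sim\mathcal V_1$, the probability of producing an observable $f$ with $|\langle f,\varphi_2\rangle|\ge p^{-k}$ is negligible.*

*Proof.* By Girsanov's theorem, the Euler scheme with step $\Delta$ and duration $t$ has relative entropy
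$$O\big(t\,\|\nabla^2V\|_\infty^2(\Delta^2\|\nabla V\|_\infty^2+p\Delta)\big)$$
with respect to the true path law. All data can therefore be generated efficiently from $V$, up to any inverse-polynomial error in total variation. This proves the first claim. An estimate of $t_2$ would distinguish the ensembles by comparison with $T\sqrt S$.

For (ii), consider the autocovariance $\sum_{i\ge2}e^{-\tau\lambda_i}\langle f,\varphi_i\rangle^2$ at $\tau=T\log^2p$. Under $\mathcal V_0$ it is at most $e^{-\log^2p}$. Under $\mathcal V_1$ it is at least $p^{-2k}/2$ if $f$ has the stated overlap. Estimating it by simulation would distinguish the ensembles. ∎

For these systems the forward-backward operator is $\mathcal K_{2\tau}$. Lemma 1 therefore applies to methods for coherent sets as well. We use two assumptions.

**Assumption $\mathrm{LPN}_\delta$** ($0<\delta<1$; see [19] for $\delta=1/2$). Let $A_0\in\mathbb F_2^{4n\times(n-1)}$ and $s_0\in\mathbb F_2^{n-1}$ be uniform, and let $e$ have independent Bernoulli$(n^{\delta-1})$ entries. No efficient algorithm distinguishes $[A_0\mid A_0s_0+e]$ from a uniform matrix with non-negligible advantage.

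**Assumption QR** [15]. Let $N=PQ$, where $P\equiv7$ and $Q\equiv3 \pmod 8$ are random primes of equal length. Given $N$, no efficient algorithm distinguishes a random invertible square modulo $N$ from a random non-square of Jacobi symbol $1$ with non-negligible advantage.

## 3 Recovery from Snapshot Pairs

In this section the process is any two-state system. The data are independent stationary pairs $(z(X_0),z(X_\tau))$ at a lag $\tau\in[t_3,2t_3]$. For $g\colon\{0,1\}^p\to\{\pm1\}$, define
$$\operatorname{esc}(g)=\mathbb P\big(g(X_0)\ne g(X_\tau)\big)=\tfrac12\langle g,(\mathrm{Id}-\mathcal K_\tau)g\rangle .$$
We say that $g$ *has error at most $\varepsilon$* if it differs from $\chi$ or from $-\chi$ on a set of measure at most $\varepsilon$. Fix $0<\varepsilon\le1/10$.

**Lemma 2.** *(i) Every $g$ differs from one of $\pm1,\pm\chi$ on a set of measure at most $8\operatorname{esc}(g)+2/p^2$.*

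*(ii) If $gF\ge0$, then $\mu(g\neq\chi)\le4/p^2$ and $\operatorname{esc}(g)\le2/S+25/p^2$.*

*Proof.* Decompose orthogonally $g=a+a'\varphi_2+g_\perp$. Then $2\operatorname{esc}(g)\ge(1-e^{-1})\|g_\perp\|^2$ and $|a'|\le1$, so
$$\|g-a-a'\chi\|^2\le8\operatorname{esc}(g)+2/p^2 .$$
The sign of $a+a'\chi$ is one of the four listed functions. Wherever it differs from $g$, we have $|g-a-a'\chi|\ge1$. This proves (i).

In (ii), $g\ne\chi$ implies $|F-\chi|\ge1$, which gives the first bound. Hence $\|g-\varphi_2\|\le5/p$, and $\operatorname{esc}(g)\le\tau\lambda_2+\|g-\varphi_2\|^2$ gives the second. ∎

**Proposition 1.** *For rank $r$ and $S\ge100/\varepsilon$, exhaustive search finds a function of error at most $\varepsilon$ from $O(p^2r^2/\varepsilon^2)$ pairs, with probability $1-o(1)$.*

*Proof.* The values of a tensor train are $2^p$ polynomials of degree $p$ in at most $2pr^2$ parameters. By Warren's bound [20], they have $\exp(O(p^2r^2))$ sign patterns. Hoeffding's inequality gives estimates of the mean and of $\operatorname{esc}$, within $\varepsilon/100$, for all these patterns at once.

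Minimize the estimate of $\operatorname{esc}$ over the patterns with estimated mean in $[-1/2,1/2]$. By Lemma 2(ii), the minimizer has $\operatorname{esc}\le\varepsilon/20$. By Lemma 2(i) it is within $\varepsilon$ of $\pm1$ or $\pm\chi$, and its mean excludes $\pm1$. ∎

**Theorem 1.** *For two-state systems of rank one and separation $S\ge p/\log p$, a function of error at most $\varepsilon$ can be computed from pairs in time $p^{O(1/\varepsilon)}$, with probability $1-o(1)$. If $S\ge p^2$, time $O(p^3/\varepsilon)$ suffices.*

*Proof.* In one trial, draw $M=\lceil20p/\varepsilon\rceil$ pairs $(z,z')$. Compute a basis of the space of $s\in\mathbb F_2^p$ that satisfy $s\cdot(z+z')=0$ for all of them. Perform $\lceil p^{42/\varepsilon}\rceil$ trials. Among all basis vectors found, output the parity whose empirical mean on $M$ fresh samples is smallest in absolute value.

In a given trial, the probability that some solution has $\operatorname{esc}(\chi_s)>\varepsilon/10$ is at most $2^pe^{-2p}$. By Lemma 2(i), we may thus assume that every solution in every trial is within $\varepsilon$ of $\pm1$ or of $\pm\chi$. The absolute mean is at least $0.8$ for the first type and at most $0.2+1/p$ for the second. A product of two solutions of the first type has absolute mean at least $0.6$. The first type therefore forms a subspace of each solution space.

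The product of the signs of the factors of $F$ equals $\pm\chi_{s_*}$ for some $s_*$. By Lemma 2(ii), $s_*$ is of the second type, and it solves a given trial with probability at least $p^{-41/\varepsilon}$. With probability $1-o(1)$ it solves some trial, whose basis must then contain a vector of the second type. Also with probability $1-o(1)$, all $2^p$ empirical means are accurate within $1/4$. The output is then of the second type.

If $S\ge p^2$, then $s_*$ solves a single trial with probability $1-o(1)$. ∎

## 4 Hardness at Rank One

### 4.1 The Potential of a Binary Matrix

Let $A\in\{0,1\}^{m\times n}$ and $p=n+m$, and write $x=(\theta,\alpha)\in\mathbb T^n\times\mathbb T^m$. Fix a smooth, efficiently computable function $h$ with $h(u+2\pi)=h(u)+2\pi$, such that $h=0$ on $[-\pi,\pi/4]$ and $h=2\pi$ on $[\pi/2,\pi]$. Define
$$V_A(\theta,\alpha)=-\beta\sum_{k=1}^n\cos\Big(2\theta_k-\sum_{i=1}^mA_{ik}h(\alpha_i)\Big)-\sum_{i=1}^mb_i\cos\alpha_i . \tag{1}$$
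Here $\beta=\lceil23\log p\rceil$. Each row is either *ordinary*, with $b_i=\lceil21\log p\rceil$, or *fast*, with $b_i=\lceil20\log p\rceil$. Put
$$Z_b=\int_0^{2\pi}e^{b\cos u}du,\qquad \rho(b)=Z_b^{-2}\asymp be^{-2b},\qquad \rho=\rho(\lceil21\log p\rceil).$$

Let $v_k$ denote the argument of the $k$-th cosine in the first sum of (1). Under $\mu$, the variables $v_k$ and $\alpha_i$ are independent, with densities of the form $e^{b\cos u}/Z_b$. Given them, the $\theta_k$ are independent and uniform on their two possible values. The family (1) is therefore explicit.

**Proposition 2.** *For $s\in\mathbb F_2^n$ let $R(s)=\sum_{i:(As)_i=1}\rho(b_i)$, with $As$ computed modulo two. The $2^n$ smallest eigenvalues for $V_A$ can be labelled $E_s$ so that $E_0=0$ and*
$$\tfrac12R(s)\le E_s\le9R(s)+\rho .$$
*The eigenvalue $E_s$ has a normalized eigenfunction within $O(p^{-2})$ of $\chi_s(z(\theta))$. All other eigenvalues are $\Omega(p^{-2})$.*

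*Proof.* The potential is invariant under each shift $\theta_k\mapsto\theta_k+\pi$. Hence $L^2(\mu)$ splits into invariant subspaces $\mathbb H_s$, on which these shifts act by $(-1)^{s_k}$.

Use $(v,\alpha)$ as coordinates on the universal cover. Increasing $v_k$ by $2\pi$ multiplies a function in $\mathbb H_s$ by $(-1)^{s_k}$. Increasing $\alpha_i$ by $2\pi$ at fixed $v$ shifts each $\theta_k$ by $\pi A_{ik}$, and so multiplies it by $(-1)^{(As)_i}$. Thus $\mathbb H_s$ is a tensor product of one-dimensional weighted $L^2$ spaces, each with periodic or antiperiodic boundary conditions. In these coordinates,
$$|\nabla f|^2=4|\partial_vf|^2+\sum_i\big(\partial_{\alpha_i}f-h'(\alpha_i)(A\partial_vf)_i\big)^2 .$$
Let $\Lambda=1+p^2\max h'^2$, so that $\sum_ih'(\alpha_i)^2(A\partial_vf)_i^2\le\Lambda|\partial_vf|^2$. Let $w=1/(2\Lambda)$ on $[\pi/4,\pi/2]$ and $w=1$ on the rest of the circle, where $h'=0$. Using $a^2\le2(a-b)^2+2b^2$, we obtain
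$$|\partial_vf|^2+\sum_iw(\alpha_i)(\partial_{\alpha_i}f)^2\le|\nabla f|^2\le(4+2\Lambda)|\partial_vf|^2+2|\partial_\alpha f|^2 . \tag{2}$$

The left side defines a sum of one-dimensional forms, so its eigenvalues are sums of one-dimensional eigenvalues. By Lemma A.1, the lowest eigenvalue $E_s$ on $\mathbb H_s$ is at least $R(s)/2$. All others are at least $1/(2\pi^2\Lambda)$.

For the upper bound, let $G\in\mathbb H_s$ be the product of the profiles $\psi_b$ of Lemma A.1 over the antiperiodic coordinates. Since $20(1-\cos(\pi/4))>5$, all $v_k$ and $\alpha_i$ are within $\pi/4$ of $2\pi\mathbb Z$, except with probability $O(p^{-4})$. On this event, choose the representatives with $|\alpha_i|\le\pi/4$. Then $v_k=2\theta_k$ and $G=\chi_s+O(p^{-4})$. As $|G|\le1$ everywhere, $\|G-\chi_s\|=O(p^{-2})$. By (2),
$$\mathcal E(G)\le8R(s)+4n(4+2\Lambda)\rho(\beta)=8R(s)+O(\rho/p).$$
This proves the upper bound on $E_s$. Finally, the component of $G$ orthogonal to the lowest eigenfunction in $\mathbb H_s$ has squared norm at most $2\pi^2\Lambda\,\mathcal E(G)=O(p^{-4})$. ∎

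### 4.2 A Hidden Parity

**Theorem 2.** *Assume $\mathrm{LPN}_\delta$. There is a constant $c>0$ such that metastability can be hidden at rank one and separation*

*(i) $c\,p^{1-\delta}$, using potentials of the form (1);*

*(ii) $c\,p^{(1-\delta)/2}$, using potentials of the form (1) on a planar grid, with a bounded number of angles per site and each term involving at most four angles on neighboring sites.*

*In both cases $t_2$ is polynomially bounded, except with negligible probability.*

*Proof.* (i) Take $m=4n$ ordinary rows. Let $A$ be uniform for $\mathcal V_0$, and let $A=[A_0\mid A_0s_0+e]$ for $\mathcal V_1$. These ensembles are indistinguishable by assumption. Put $s_*=(s_0,1)$, so that $As_*=e$ in the second case.

In the first case, $As$ is uniform for every $s\ne0$. In the second case, conditionally on $s_0$, it is uniform for every $s\notin\{0,s_*\}$. By Hoeffding's inequality, all these vectors have weight at least $m/8$, except with probability $2^ne^{-9n/8}$. Also $1\le|e|\le8n^\delta$, except with negligible probability.

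Set $T=16/(m\rho)$. Proposition 2 gives $t_2\le T$ for $\mathcal V_0$. For $\mathcal V_1$ it gives
$$t_3\le T,\qquad \rho/2\le\lambda_2=E_{s_*}\le73n^\delta\rho,\qquad\|\varphi_2-\chi_{s_*}\|=O(p^{-2}).$$
Since $p=5n$, the claim follows.

(ii) Replace $A$ by a sparse matrix whose columns are indexed by unknowns $s_{i,k}$ and $c_{i,k}$ on the $m\times n$ grid. With the convention $c_{i,0}=0$, its fast rows are the linear forms
$$s_{i,k}+s_{i-1,k}\quad(i\ge2),\qquad c_{i,k}+c_{i,k-1}+A_{ik}s_{i,k},$$
and its ordinary rows are the forms $c_{i,n}$. Each column meets at most three rows, all located at the same or a neighboring site. Thus (1) has the stated locality.

The vectors annihilated by all fast rows correspond bijectively to $s\in\mathbb F_2^n$, and on them the ordinary rows evaluate to $As$. Every other vector has $R=\Omega(p^2\rho)\ge m\rho$. The argument for (i) now applies with $p=\Theta(n^2)$. ∎

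The trajectories in Lemma 1 may therefore contain many transitions between the two sets. The equilibrium is also simple: it is within $O(p^{-4})$ of a product measure in total variation, since $h(\alpha_i)=0$ for all $i$ outside an event of that probability.

**Corollary 1.** *The following statements need no cryptographic assumption.*

*(i) For potentials of the form (1), approximating $t_2$ within any constant factor is NP-hard.*

*(ii) Let $V\sim\mathcal V_1$ as in Theorem 2(i). Suppose an $r$-dimensional subspace of $\mathbb V$, with orthogonal projector $\Pi$, is selected from any number of independent equilibrium samples of $z$. Then*
$$\mathbb E\|\Pi\varphi_2\|^2\le r\,2^{1-p/5}+O(p^{-2}).$$

*Proof.* (i) Let $A$ have full column rank and generate a code of minimum distance $d$. Then $\rho d/2\le\lambda_2\le10\rho d$. Approximating $d$ within any constant factor is NP-hard [21, 22].

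(ii) Given $\alpha$, the vector $z(\theta)$ is uniform. Hence the law of $z$ does not depend on $A$, and the subspace is independent of $s_*$. The $2^{n-1}$ equally likely functions $\chi_{s_*}$ are orthonormal, so their squared projections sum to at most $r$. ∎

Part (ii) covers AMUSEt with the indicator basis and independent pairs, since each of its trial spaces is computed from a single data tensor. Its final rank must be exponential in $p$ to capture a fixed fraction of this eigenfunction of rank one.

## 5 Hardness at Rank Two

By Theorem 1, a large separation removes the obstruction at rank one. We now show that even an exponential separation does not help at rank two. We first construct a random walk with a hidden conserved quantity. We then realize it by single-bit moves under local constraints, and finally by a potential without spurious traps.

### 5.1 A Random Walk on Residues

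Let $N=PQ$ be as in Assumption QR, with $2^{n-1}<N<2^n$, and let $\gamma$ have Jacobi symbol $1$. A *unit* is an integer in $[1,N)$ coprime to $N$. We consider bit strings $y=(\xi,u)$, where $0\le\xi<2^n$ and $u=(t,d,b,b',\omega)$ with
$$t\in\{0,1,2,3\},\qquad d\in\{\pm1\},\qquad b,b'\in\{0,1\},\qquad 0\le\omega<2^n .$$
Define an involution $J$ by the following rules. In all cases not listed, including $t=0$, it is the identity.

- If $t=1$ and $\xi,\omega$ are units, replace $(\xi,d)$ by $\big(\xi(2^b\gamma^{b'}\omega^2)^d\bmod N,\,-d\big)$.
- If $t=2$, exchange $\xi$ and $\xi+N$, for each $\xi<2^n-N$.
- If $t=3$, exchange the values $(\xi,+1)$ and $(\xi+1,-1)$ of $(\xi,d)$, for each non-unit $\xi<N$.

A circuit for $J$ can be constructed efficiently from $(N,\gamma)$.

If $\gamma$ is a non-square, put $\chi\equiv1$. If $\gamma$ is a square, let $\chi(\xi)$ be the Legendre symbol $(\xi/P)$ on units. Extend it by $\chi(\xi)=\chi(\xi+1)$ for non-units $\xi<N$, and by $\chi(\xi)=\chi(\xi-N)$ for $\xi\ge N$. We regard functions of $\xi$ as functions of $y$, and write $|\cdot|_2$ for the Euclidean norm over all $y$.

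**Lemma 3.** *We have $\chi\circ J=\chi$. For an absolute constant $C$, every function $g$ of $\xi$ satisfies*
$$\min_{a,a'}|g-a-a'\chi|_2^2\le C\,|g-g\circ J|_2^2 .$$

*Proof.* We have $(2/P)=1$ and $(2/Q)=-1$. Hence, for a uniform unit $\omega$ and uniform $b,b'$, the multiplier $2^b\gamma^{b'}\omega^2$ is uniform on the group of units with $\chi=1$. This proves invariance for $t=1$. For $t=2,3$, invariance holds by the definition of $\chi$.

For uniform $u$, the map $J$ resamples a unit uniformly in its coset with probability at least $1/12$. This bounds the variance of $g$ on each coset by a constant multiple of the right side.

Among three consecutive integers, one is coprime to $N$. Every other value of $\xi$ is therefore joined to a unit by at most three moves with $t\in\{2,3\}$, each of probability at least $1/8$. Each move and each unit is used by a bounded number of these chains. The Cauchy–Schwarz inequality completes the proof. ∎

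### 5.2 From the Walk to Local Constraints

Following Kearns and Valiant [10], let $\operatorname{enc}(\xi)$ consist of the binary digits of $\xi^{2^i}\bmod N$ for $0\le i<n$. If $\xi$ is coprime to $N$, Euler's criterion gives $(\xi/P)\equiv\xi^{(P-1)/2}\pmod P$. The right side is a product of some of the encoded numbers.

Iterated multiplication and division of integers have Boolean circuits of bounded fan-in and logarithmic depth [23]. Thus $(\xi/P)$ is computed from $\operatorname{enc}(\xi)$ by a circuit of depth at most $d_n=O(\log n)$. This circuit depends on $P$, but only the bound $d_n$ enters the construction.

Fix a polynomial-size circuit of fan-in at most two, depending only on $(N,\gamma)$, whose list of gate values $w(y)$ has the following properties:

- its first $n$ entries are a copy of $\xi$;
- it contains $J(y)$ and $4^{d_n}$ consecutive copies of $\operatorname{enc}(\xi)$;
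- its last entry, called the *flag*, is the constant $1$.

The data bits of our system are $(y,w,y',w')$. List as $v_1,\dots,v_q$ the bits of $w$ after the first $n$, then the bits of $y'$, and then the bits of $w'$. Each $v_i$ has a *rule* that computes it from at most two preceding bits. For $w$ and $w'$, the rules are the gates of the circuit on inputs $y$ and $y'$. For $y'$, the rules copy $J(y)$ out of $w$.

For $1\le j\le q$, define $\mathcal Z_j$ by three conditions:

- the first $n$ bits of $w$ equal $\xi$;
- $v_i$ obeys its rule for $i<j$;
- $v_i=0$ for $i>j$.

The bit $v_j$ is free. Let $\mathcal Z_{2q+1-j}$ be the mirror image of $\mathcal Z_j$ under the exchange of $(y,w)$ and $(y',w')$.

Add clock bits $c_1\ge\dots\ge c_{2q-1}$, which represent the position $j=1+\sum_ic_i$, and require the data to lie in $\mathcal Z_j$. Two clock bits suffice to recognize a given position, so every constraint involves at most five bits. Let $\mathcal Z$ be the set of solutions, viewed as a graph whose edges are single bit flips. It contains the zero string.

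Let $\Gamma_y$ consist of the solutions with $j\le q$ and first input $y$, together with those with $j>q$ and second input $J(y)$. These sets partition $\mathcal Z$, and each has $4q$ elements. Give all elements of $\Gamma_y$ the label $\chi(\xi)$.

**Lemma 4.** *(i) The label $\chi$ is constant along the edges of $\mathcal Z$.*

*(ii) For $f\colon\mathcal Z\to\mathbb R$, let $D$ be the sum of its squared differences along edges. Then*
$$\min_{a,a'}\sum_{\mathcal Z}(f-a-a'\chi)^2=O(q^2D).$$

*(iii) Every $\Gamma_y$ contains the same positive number of solutions in which the flag of $w$ equals $1$. In all of them, $w=w(y)$.*

*Proof.* (i) At positions $j\le q$, a single flip cannot change $\xi$, because $\xi$ must agree with its copy. The same holds for $\xi'$ at positions $j>q$, where the label is $\chi(\xi')$ by Lemma 3. An edge between positions $q$ and $q+1$ has $y'=J(y)$, and so stays within $\Gamma_y$.

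(ii) Each $\Gamma_y$ is connected. Indeed, its two solutions at position $j<q$ are adjacent, and the one in which $v_j$ obeys its rule allows the clock to advance. The mirrored statement holds in the second half. Since $J$ is an involution, the data $(y,w(y),J(y),w(J(y)))$ are allowed at both middle positions.

Let $L(y)$ be the value of $f$ at position $1$, with input $y$ and all $v_i=0$. Define $L'(y')$ in the mirrored way. Summing along paths within each $\Gamma_y$ gives
$$\sum_y\sum_{\Gamma_y}(f-L(y))^2\le16q^2D,\qquad|L-L'\circ J|_2^2\le4qD .$$
At the two ends, the bits of $u$, respectively $u'$, can be flipped freely. Let $g,g'$ be the averages of $L,L'$ over these bits. The Poincaré inequality of the hypercube gives $|L-g|_2^2\le D$ and $|L'-g'|_2^2\le D$. Hence $|g-g'\circ J|_2^2=O(qD)$.

Restricting to $t=0$, where $J$ is the identity, yields $|g-g'|_2\le2|g-g'\circ J|_2$. Therefore $|g-g\circ J|_2^2=O(qD)$. By Lemma 3, $|L-a-a'\chi|_2^2=O(qD)$ for some $a,a'$. Since $|\Gamma_y|=4q$, the claim follows.

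(iii) The flag is $v_{j_0}$ for a fixed $j_0<q$. It equals $1$ in one solution at position $j_0$, in both solutions at each position $j_0<j\le q$, and in one solution at position $q+1$. In each of these, all preceding bits of $w$ are correct. ∎

### 5.3 From Local Constraints to a Potential

A penalty on violated constraints could have local minima, and even a trap of very small mass would create an additional slow eigenvalue. We remove all traps with a *reset bit* $z_0$. Let $p$ be the total number of bits, and let $\operatorname{viol}(z)$ count the violated constraints. Define
$$H(z)=(p+1)(1-z_0)\operatorname{viol}(z)+z_0\Big(1+\sum_{k=1}^{p-1}z_k\Big).$$
The zero set of $H$ is $\{0\}\times\mathcal Z$, which we identify with $\mathcal Z$. Every other point $z$ has a neighbor $z^\downarrow$ with $H(z^\downarrow)\le H(z)-1$. If $z_0=0$, flip $z_0$. If $z_0=1$, clear another nonzero bit, or clear $z_0$ if there is none.

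Let $\eta=p^{-8}$. Let $\sigma\colon\mathbb T\to[0,1]$ equal $0$ on the *plateau* $|x|\le\pi/2-\eta$ and $1$ on the plateau $|x-\pi|\le\pi/2-\eta$. On the two remaining *layers*, it is a rescaled copy of a fixed, efficiently computable, smooth monotone step, with $\sigma(\pm\pi/2)=1/2$. Let $\bar H$ be the multilinear extension of $H$, and put
$$V_0(x)=p^3\,\bar H\big(\sigma(x_0),\dots,\sigma(x_{p-1})\big),\qquad V(x)=V_0(x)-8\log p\cdot\sigma(x_{\rm flag}). \tag{3}$$
Here $x_{\rm flag}$ is the angle of the flag of $w$. The potential is a sum of polynomially many terms in at most six angles, and its $C^2$ norm is polynomially bounded.

Let $C_z$ be the closed cube of side $\pi$ centered at $\pi z$. Let $B_z\subset C_z$ be the corresponding product of plateaus, with volume $|B|=(\pi-2\eta)^p$.

**Proposition 3.** *Let $j=1$ if $\gamma$ is a non-square, and $j=2$ if it is a square. The potential (3) has $t_{j+1}=O(p^{10})$.*

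*Proof.* Let $m_z$ be the average of $f$ over $B_z$. Impose the $j$ linear conditions that $m_z$ sums to zero over each level set of $\chi$ in $\mathcal Z$. With $D=\int|\nabla f|^2e^{-V_0}dx$, we show that
$$\int f^2e^{-V_0}dx=O(p^2D). \tag{4}$$
Since $e^{-V_0}\le e^{-V}\le p^8e^{-V_0}$, the claim then follows from the min-max principle.

*Step 1: the layers.* Along a coordinate circle, $V_0$ is affine in the corresponding value of $\sigma$. The weight $W=e^{-V_0}$ is thus constant on both plateaus and monotone on the layers. Let $I$ be the plateau of larger weight. A point $t$ in a layer is joined to any $t'\in I$ by an arc of length at most $\pi$ on which the weight is at least $W(t)$. Hence
$$W(t)f(t)^2\le2W(t')f(t')^2+2\pi\int_{\mathbb T}f'^2W .$$
Averaging over $t'\in I$ and integrating over the layers gives
$$\int_{\rm layers}f^2W\le3\eta\int_If^2W+8\pi\eta\int_{\mathbb T}f'^2W .$$
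Apply this to one coordinate after another. Since $(1+3\eta)^p\le2$, we obtain
$$\int f^2e^{-V_0}\le2\sum_ze^{-p^3H(z)}\int_{B_z}f^2+2D\le2\sum_ze^{-p^3H(z)}|B|\,m_z^2+4D .$$
The last step is the Poincaré inequality on cubes of side at most $\pi$.

*Step 2: neighboring cubes.* Let $z,z'$ differ in coordinate $k$. Let $U_{zz'}$ be the set where $x_k$ is arbitrary and the other coordinates lie in their plateaus. The cube $B_{z'}$ is the translate of $B_z$ by $\pi$ in direction $k$, so
$$|B|(m_z-m_{z'})^2\le\pi^2\int_{U_{zz'}}(\partial_kf)^2 .$$
On $U_{zz'}$ we have $V_0\le p^3\max(H(z),H(z'))$, and for fixed $k$ these sets are disjoint. Summing over all edges of the hypercube gives
$$\sum_{\{z,z'\}}e^{-p^3\max(H(z),H(z'))}|B|(m_z-m_{z'})^2\le\pi^2D. \tag{5}$$

*Step 3: descent.* Split $\sum_ze^{-p^3H(z)}|B|m_z^2$ into the part $\Sigma_0$ over $\mathcal Z$ and the remainder $\Sigma_1$. Lemma 4(ii) and (5) give $\Sigma_0=O(p^2D)$.

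For $z\notin\mathcal Z$, use $m_z^2\le2(m_z-m_{z^\downarrow})^2+2m_{z^\downarrow}^2$. Each point equals $z^\downarrow$ for at most $p$ points $z$. By (5),
$$\Sigma_1\le2\pi^2D+2pe^{-p^3}(\Sigma_0+\Sigma_1).$$
Thus $\Sigma_1=O(p^2D)$, which proves (4). ∎

**Proposition 4.** *The family (3) is explicit. If $\gamma$ is a square, then $t_2\ge e^{\Omega(p^3)}$, and the process is a two-state system of rank two.*

*Proof.* The function $H$ is a sum of positive integer multiples of indicators, each depending on at most six bits. On $C_z$ we have $|\sigma(x_k)-z_k|\le1/2$ for all $k$. Consequently,
$$V_0\ge p^3/64\quad\text{on }C_z\text{ for every }z\notin\mathcal Z. \tag{6}$$
Since $\int e^{-V}\ge|B|$, we also have
$$\mu(V_0\ge p^3/128)\le p^8\,3^pe^{-p^3/128}. \tag{7}$$

*Sampling.* Choose $y$ uniformly, then $z\in\Gamma_y$ uniformly, and then $x\in C_z$ uniformly. Accept with probability $p^{-8}e^{-V(x)}$. The acceptance rate is at least $p^{-8}/2$. The output has law $\mu$ conditioned on $z(x)\in\mathcal Z$, which is negligibly far from $\mu$ by (6) and (7). So the family is explicit.

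*Balance.* Now let $\gamma$ be a square, and set $\chi=1$ outside $\mathcal Z$. For a solution $z$ with flag $1$,
$$\int_{C_z}e^{-V}=(1-O(p^{-7}))\,p^8\pi^p .$$
For a solution with flag $0$, this integral is at most $2\pi^p$. By Lemma 4(iii), the following therefore holds up to an error $O(p^{-7})$ in total variation: the flag is $1$, and $z(x)\in\Gamma_y$ for a uniform $y$.

A fraction $O(2^{-n/2})$ of the values of $\xi$ is not coprime to $N$, and the Legendre symbol sums to zero over each period $P$. Since $p$ is polynomial in $n$, it follows that $|\langle\chi,1\rangle|=O(p^{-7})$.

*The slow eigenfunction.* Suppose $V_0(x)<p^3/64$. The points $z$ with $x\in C_z$ form a subcube, which lies in $\mathcal Z$ by (6). By Lemma 4(i), they all have the same label. Hence $\chi(z(x))$ is locally constant on $\{V_0<p^3/64\}$.

Put $G=\chi\cdot\kappa(V_0/p^3)$, where $\kappa$ is a smooth cutoff equal to $1$ below $1/128$ and to $0$ above $1/100$. Then $G$ is smooth. By (7), both $\mathcal E(G)$ and $\|G-\chi\|$ are $e^{-\Omega(p^3)}$. Since $G$ has variance $1-o(1)$, we get $\lambda_2\le e^{-\Omega(p^3)}$.

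The squared distance of $G$ from $\operatorname{span}\{1,\varphi_2\}$ is at most $t_3\,\mathcal E(G)$. Proposition 3 and the balance estimate now give $\|\varphi_2-\chi\|=O(p^{-7})$, for a suitable sign of $\varphi_2$.

*The rank.* Apply Lemma A.2 to the circuit of depth $d_n$ for the Legendre symbol. It gives a tensor train of rank two on the bits of $w$ that hold the copies of $\operatorname{enc}(\xi)$. Insert identity cores for all other bits, multiply by the flag, and call the result $F$. Then $\max|F|\le e^{O(p)}$.

On solutions with flag $0$, we have $F=0$. On solutions with flag $1$, Lemma 4(iii) gives $F=\pm1$, and $F=\chi$ if $\xi$ is coprime to $N$. Together with (6) and (7), this yields
$$\|F-\chi\|^2\le O(p^{-7})+e^{O(p)-\Omega(p^3)} .$$
Both inequalities of Definition 1 follow. ∎

With this, we obtain the main result.

**Theorem 3.** *Assume QR. Then metastability can be hidden at rank two and separation $e^p$, using potentials that are sums of polynomially many terms in at most six angles each.*

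*In particular, consider any efficient algorithm with access to the potential, equilibrium samples and trajectories of polynomial duration. It cannot distinguish these systems from systems with polynomially bounded $t_2$. Except with negligible probability, it cannot find an observable with inverse-polynomial overlap with $\varphi_2$.*

*Proof.* The potential (3) is computed efficiently from $(N,\gamma)$ alone. Let $\mathcal V_1$ arise from a random square $\gamma$, and $\mathcal V_0$ from a random non-square of Jacobi symbol $1$. These ensembles are indistinguishable by assumption. Propositions 3 and 4 give the other conditions of Definition 2, with $T=O(p^{10})$. The consequences follow from Lemma 1. ∎

**Remark.** The rank-two function $F$ can be large on configurations of negligible probability. This is not the source of the hardness. Using Barrington's original theorem [18] in place of Lemma A.2 gives a train of rank five that is bounded by one. Its cores are permutation matrices, apart from the flag and the boundary vectors.

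## 6 Summary

We have studied two-state systems whose slow eigenfunction is close to a low-rank tensor train in $p$ binary features. Polynomially many snapshot pairs determine the metastable sets. At rank one, the sets can be computed in polynomial time to any fixed accuracy from separation $p/\log p$ onward. If $\mathrm{LPN}_\delta$ holds for every $\delta$, the exponent of this threshold is optimal. At rank two, under Assumption QR, even an exponential separation does not suffice.

The results also limit model validation. Any efficient test, such as an implied timescale or Chapman–Kolmogorov test, accepts with essentially the same probability whether or not the hidden slow process is present.

The hard potentials are designed, and those of Theorem 3 have barriers that grow polynomially with $p$. We do not claim that molecular force fields behave in this way. The conclusion is that a general efficiency guarantee for tensor-based methods needs a hypothesis beyond low rank, a spectral gap and access to equilibrium data. It remains open whether Theorem 3 extends to nearest-neighbor chains, or to bounded local interactions at a fixed temperature.

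## A Auxiliary Results

We first collect the one-dimensional estimates used in Section 4.

**Lemma A.1.** *Let $\nu$ have density $e^{b\cos u}/Z_b$, where $b>0$ and $Z_b\ge7\Lambda\ge7$. Let $w=1/(2\Lambda)$ on $[\pi/4,\pi/2]$ and $w=1$ elsewhere on the circle. Consider the form $\mathcal Q(f)=\int wf'^2d\nu$ on periodic or on antiperiodic functions.*

*(i) In both cases, its second eigenvalue is at least $1/(2\pi^2\Lambda)$.*

*(ii) In the antiperiodic case, its first eigenvalue is at least $\rho(b)/2$.*

*(iii) There is an antiperiodic function $\psi_b$ with $|\psi_b|\le1$ and $\int\psi_b'^2d\nu=4\rho(b)$, such that $\psi_b\ge1-2/Z_b$ on $[-\pi/4,\pi/4]$.*

*Proof.* The density decreases in $|u|$ on $[-\pi,\pi]$. Applying the Cauchy–Schwarz inequality on the segment from $0$ to $u$ gives
$$\int_{-\pi}^\pi(f-f(0))^2d\nu\le\pi^2\int f'^2d\nu\le2\pi^2\Lambda\,\mathcal Q(f).$$
Restricting to $f(0)=0$ proves (i). If $f$ is antiperiodic, then
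$$4f(0)^2=\Big(\int_0^{2\pi}f'\Big)^2\le\mathcal Q(f)\,Z_b\int_0^{2\pi}\frac{e^{-b\cos u}}{w(u)}\,du\le\mathcal Q(f)\,Z_b\Big(Z_b+\frac{\pi\Lambda}2\Big)\le2Z_b^2\,\mathcal Q(f).$$
Hence $\|f\|^2\le(Z_b^2+4\pi^2\Lambda)\mathcal Q(f)\le2Z_b^2\mathcal Q(f)$, which is (ii). For (iii), take
$$\psi_b(u)=1-\frac2{Z_b}\int_0^ue^{-b\cos t}dt$$
on $[0,2\pi]$, and extend it antiperiodically. ∎

The second lemma is Barrington's argument [18], carried out with real $2\times2$ matrices. See [24] for a related approximate simulation of arithmetic formulas at width two.

**Lemma A.2.** *Let $f\colon\{0,1\}^k\to\{0,1\}$ have a circuit of depth $d$ consisting of NOT gates and binary AND gates. There is a function $F$ on $(\{0,1\}^k)^{4^d}$, of TT rank at most two, such that $F(e,\dots,e)=(-1)^{f(e)}$ for all $e$ and $\max|F|\le\exp(O(4^d))$.*

*Proof.* The real matrices with determinant $1$ and trace $5/2$ form one conjugacy class $\mathcal C$ of $GL_2(\mathbb R)$. This class is closed under inversion and contains $M_1=\operatorname{diag}(2,1/2)$.

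Choose $M_2\in\mathcal C$ whose off-diagonal entries have product $-2/9$. This is possible because there are real numbers with sum $5/2$ and product $7/9$. Direct multiplication gives
$$\operatorname{tr}(M_1M_2M_1^{-1}M_2^{-1})=2-\tfrac94\cdot\big(-\tfrac29\big)=\tfrac52 ,$$
so the commutator also lies in $\mathcal C$.

An *$M$-program* for $f$ is a product of matrices, each selected by one input bit, that equals $\mathrm{Id}$ if $f=0$ and $M$ if $f=1$. Constant factors can be absorbed into their neighbors. In particular, conjugation changes $M$ into any other element of $\mathcal C$ without changing the length.

An input bit has a program of length one. An $M^{-1}$-program for $f$, multiplied by $M$, is an $M$-program for its negation. For $f_1\wedge f_2$, concatenate programs for $f_1,f_2,f_1,f_2$ with matrices $M_1,M_2,M_1^{-1},M_2^{-1}$. By induction, $f$ has an $M_1$-program of length at most $4^d$. It is built from $O(4^d)$ factors taken from a fixed finite set.

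Let the $i$-th matrix of the program read its bit from the $i$-th copy of the input, and give all other bits identity cores. Close the product with the row $(-1,2)$ and the column $(1,1)^\top$. This maps $\mathrm{Id}$ to $1$ and $M_1$ to $-1$. The bound on $|F|$ follows by multiplying the norms of the factors. ∎
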